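\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}
\title{Beyond Gaussian Smoothing: The Bias Threshold of Zeroth-Order Convex Optimization in Every Unitarily Invariant Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
With a biased oracle, zeroth-order mirror descent reaches only a neighbourhood of the optimal value. Its step is adapted to the norm of the problem, but its perturbation is Gaussian. This letter shows that for functions of a $d\times d$ matrix this choice can lose a power of $d$ in the tolerable bias. We construct a low-rank Wishart approximation of the subgradient of a non-smooth convex function and prove almost sure convergence to an explicit neighbourhood. With a new lower bound, this determines the smallest error attainable by polynomially many oracle calls, up to logarithms, in every unitarily invariant norm. In the Schatten $p$-norm with $1<p\le 2$, the largest bias compatible with error $\epsilon$ is $\max\{\epsilon^{(3p-2)/(2p-2)}/d,\ \epsilon^2/d^{1/2+1/p},\ \epsilon/d^2\}$, up to logarithms. Gaussian smoothing accounts for the middle term only.
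\end{abstract}

\section{Introduction}
Zeroth-order methods replace a subgradient by a difference of function values along a random direction. The usual choice is Nesterov's Gaussian approximation (NGA) \cite{NS}. Paul, Mahindrakar and Kalaimani \cite{PMK} studied zeroth-order mirror descent (ZOMD) with NGA in an arbitrary norm, for an oracle with bias at most $B$. They proved almost sure convergence to a neighbourhood of the optimal value. Its radius has one term proportional to the smoothing parameter $\mu$ and another proportional to $B/\mu$. We ask how much of this radius is forced by the oracle and the norm, and how much is caused by the Gaussian perturbation.

The answer is known for the Euclidean ball of $\R^n$. Following Singer and Vondr\'ak \cite{SV}, Risteski and Li \cite{RL} showed that the largest bias for which polynomially many calls give error $\epsilon$ is $\max\{\epsilon^2/\sqrt n,\epsilon/n\}$, up to logarithms. Isotropic smoothing attains the first term, and the simulated annealing of Belloni et al.\ \cite{BLNR} attains the second. Recent work reaches the level $\epsilon/n$ on every convex body with far fewer noisy calls \cite{ODG}, treats the admissible noise for highly smooth functions \cite{Log}, and bounds the number of calls in general norms \cite{Dorn}. We know of no earlier determination of the threshold for the Schatten norms with $p\ne2$.

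In this letter we determine it for all unitarily invariant norms on $d\times d$ matrices, so that $n=d^2$. A third regime appears. In the Schatten $p$-norm with $p<2$, a perturbation of given norm has larger entries when its rank is small, and hence resists bias better. However, such a perturbation has no density and does not smooth the objective in the usual way. We overcome this by lifting the problem to the positive semidefinite cone and \emph{subtracting} a Wishart matrix whose covariance is built from the current iterate. Convexity then gives the error of the estimate a favourable sign.

Low-rank perturbations have been used to smooth the largest eigenvalue \cite{dAEK} and in zeroth-order training of large models \cite{LOZO}; Kaya and Hashemi \cite{KH} analyse the mean of such an estimate at finite rank. Here they serve to increase the tolerable bias for arbitrary Lipschitz convex functions. Our contributions are as follows.
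\begin{enumerate}
\item We construct a two-point Wishart approximation of the subgradient. ZOMD with this approximation converges almost surely to a neighbourhood given by an explicit formula in the norm (Theorem~\ref{upper}).
\item We prove a lower bound for all randomized algorithms (Theorem~\ref{lower}). In every unitarily invariant norm it matches, up to logarithms, the better of Theorem~\ref{upper} and \cite{BLNR}.
\item We evaluate the formula for the Schatten norms (Corollary~\ref{schatten}). For fixed $p\in(1,2)$ and fixed accuracy, the tolerable bias rises from the order $d^{-1/2-1/p}$ of NGA to $d^{-1}$, up to logarithms. For the nuclear norm no such improvement exists.
\end{enumerate}

\section{Notation and Mathematical Preliminaries}
Let $d\ge2$, $\ell=1+\lfloor\log_2d\rfloor$ and $J=\{1,2,4,\dots,2^{\ell-1}\}$. We write $\ip XY=\tr X^\top Y$, and $|X|$, $\|X\|_\op$, $\|X\|_1$ for the Frobenius, operator and nuclear norms. The singular values are $s_1(X)\ge s_2(X)\ge\cdots$, and $\Sigma^+$ is the pseudoinverse of $\Sigma$. The space of real symmetric $m\times m$ matrices is $\mathbb S^m$. The letters $c,C$ denote positive absolute constants.

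Throughout, $\|\cdot\|$ is a norm on $\R^{d\times d}$ that is invariant under left and right multiplication by orthogonal matrices, scaled so that $\|e_1e_1^\top\|=1$. Its dual is $\|\cdot\|_*$ and its unit ball is $\mathbb B$. Let $\phi(j)$ be the norm of an orthogonal projection of rank $j$, and put
\[
\rho(j)=\sqrt j/\phi(j).
\]
For the Schatten $p$-norm, $\phi(j)=j^{1/p}$. We use two sets of standard facts.

\begin{lemma}[see \cite{Bha}]\label{norms}
We have $\|X\|_\op\le\|X\|=\|X^\top\|\le\|X\|_1$ and $s_j(X)\le\|X\|/\phi(j)$. The sequences $\phi(j)$ and $j/\phi(j)$ are non-decreasing. If $X$ has rank at most $j$, then $\|X\|\le\phi(j)\|X\|_\op$ and $\|X\|_*\le (j/\phi(j))\|X\|_\op$.
\end{lemma}
In particular, $j^{-1/2}\le\rho(j)\le j^{1/2}$. Splitting a singular value decomposition into dyadic blocks gives
\begin{equation}\label{dyadic}
\|Y\|_*\le\ell\max_r\ s_r(Y)\,r/\phi(r).
\end{equation}

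\begin{lemma}[see \cite{LT}]\label{gauss}
(a) Let $G$ be a standard Gaussian matrix with $r$ columns, and let $\Sigma\succeq0$. Then $\|\Sigma^{1/2}G\|_\op$ has mean at most $\sqrt{\tr\Sigma}+\sqrt{r\|\Sigma\|_\op}$ and variance at most $\|\Sigma\|_\op$.

(b) A polynomial of degree at most two in Gaussian variables, with values in any normed space, has $L^4$ norm at most $C$ times its $L^1$ norm.
\end{lemma}

\section{Problem Statement}
Consider the problem
\begin{equation}\tag{P}
f^*=\min_{X\in\mathbb X}f(X),
\end{equation}
where $\mathbb X\subseteq\mathbb B$ is a known nonempty compact convex set, and $f:\R^{d\times d}\to\R$ is convex and $1$-Lipschitz in $\|\cdot\|$. A call at $X$ returns $\hat f(X)=f(X)+e(X,\omega)$, with a fresh independent $\omega$, where
\begin{equation}\label{oracle}
\E[e(X,\omega)]=b(X),\qquad |b(X)|\le B,\qquad \E[e(X,\omega)^2]\le V^2 .
\end{equation}
The constants $0<B\le V$ are known. As with NGA, calls may be made outside $\mathbb X$.

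For integers $1\le j,r\le d$, let
\[
\lambda(j,r)=\frac{j\,\phi(r)}{r\,\phi(j)}\quad\text{if } r<d,\qquad \lambda(j,d)=0 .
\]
Our results are expressed through
\begin{equation}\label{Lambda}
\Lambda=\max_{1\le j\le d}\ \min_{1\le r\le d}\ \max\Big\{\lambda(j,r),\ \sqrt{dB\,\frac{\rho(j)}{\rho(r)}}\Big\},
\qquad \mathcal E=\min\{1,\ \Lambda,\ d^2B\}.
\end{equation}

\begin{remark}\label{range}
In \eqref{Lambda}, $j$ stands for the rank of the minimizer and $r$ for the rank of the perturbation. The term $\lambda(j,r)$ is the price of a singular perturbation, and $r=d$ is the Gaussian case. Choosing $j$ to maximize $\rho$ for a lower bound, and $r=d$ for an upper bound, we get
\[
\sqrt{dB}\le\Lambda\le\Big(dB\max_j\frac{\rho(j)}{\rho(d)}\Big)^{1/2}\le\sqrt{d^{3/2}B}.
\]
For Lipschitz constant $L_0$ and radius $D$, replace $B$ by $B/(L_0D)$ and multiply all errors by $L_0D$.
\end{remark}

\section{Zeroth-Order Mirror Descent with Wishart Perturbations}
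Let $F=f+\dist(\cdot,\mathbb X)$ and $\hat F=\hat f+\dist(\cdot,\mathbb X)$, with distance measured in $\|\cdot\|$. Then $F$ is convex and $2$-Lipschitz. For $M\in\mathbb S^{2d}$, let $\pi M$ be its upper right $d\times d$ block. The algorithm runs on tuples $A=(A_j)_{j\in J}$ in the compact convex set
\[
\mathcal A=\prod_{j\in J}\{A_j\in\mathbb S^{2d}:\ A_j\succeq0,\ \tr A_j\le\tau_j,\ |A_j|\le2\rho(j)\},\qquad \tau_j=\frac{2j}{\phi(j)} .
\]
Tuples carry the product Euclidean structure. We write $\pi A=\sum_j\pi A_j$ and $\Phi(A)=F(\pi A)$.

Every $X\in\mathbb B$ equals $\pi A$ for some $A\in\mathcal A$. Indeed, for a singular value decomposition $X=\sum_is_iu_iv_i^\top$, take
\[
A_j=\sum_{j\le i<2j,\ i\le d}s_i\binom{u_i}{v_i}\binom{u_i}{v_i}^{\!\top}.
\]
This matrix has at most $j$ nonzero eigenvalues, each at most $2/\phi(j)$. Hence there is $A^*\in\mathcal A$ with $\Phi(A^*)=f^*$.

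Set $\mu=\Lambda$, and let $r_j$ attain the inner minimum in \eqref{Lambda}, so that
\begin{equation}\label{rj}
\lambda(j,r_j)\le\Lambda,\qquad dB\rho(j)/\rho(r_j)\le\Lambda^2 .
\end{equation}
Given $A\in\mathcal A$, do the following for each $j\in J$, with $r=r_j$ and $\tau=\tau_j$.
\begin{enumerate}
\item If $r<d$, let $\Pi$ be the projection onto the orthogonal complement of $r$ leading eigenvectors of $A_j$. If $r=d$, let $\Pi=0$. Put $\Sigma=\Pi A_j\Pi+\frac{\tau}{2d}\Pi$.
\item Draw $\xi_1,\dots,\xi_r\sim\mathcal N(0,\Sigma)$ and put $S=\frac1r\sum_i\xi_i\xi_i^\top$.
\item Draw a standard Gaussian $2d\times2d$ matrix $G$. Put $\Gamma=(G+G^\top)/2$ and $\Gamma_0=\Gamma-\Pi\Gamma\Pi$.
\item With $a_j=\mu/(\sqrt d\,\phi(r))$ and $w_j=\mu r/(\tau\phi(r))$, put
\[
U_j=a_j\Gamma_0+w_j(\Sigma-S),\qquad
\Xi_j=\frac{\Gamma_0}{a_j}+\frac{r}{2w_j}\,\Sigma^+(\Sigma-S)\Sigma^+ .
\]
\end{enumerate}
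Both $U=(U_j)$ and $\Xi=(\Xi_j)$ have mean zero. Two oracle calls give the approximated subgradient
\begin{equation}\label{est}
\tilde g=\big(\hat F(\pi A+\pi U)-\hat F(\pi A)\big)\,\Xi .
\end{equation}
Let $R$ be continuously differentiable and $1$-strongly convex for $|\cdot|$ near $\mathcal A$, with Bregman divergence $\mathbb D_R$. Starting from $A(1)\in\mathcal A$, we compute $\tilde g(t)$ from \eqref{est} at $A(t)$ and set
\begin{equation}\label{md}
A(t+1)=\argmin_{A\in\mathcal A}\ \{\alpha(t)\ip{\tilde g(t)}{A}+\mathbb D_R(A,A(t))\}.
\end{equation}
The step-sizes $\alpha(t)>0$ are deterministic. The output $z_t$ is a point of $\mathbb X$ nearest in $\|\cdot\|$ to $\sum_{i\le t}\alpha(i)\pi A(i)/\sum_{i\le t}\alpha(i)$.

\begin{assumption}\label{ind}
All Gaussian draws are generated from fresh randomness, independent of each other and of the oracle.
\end{assumption}
\begin{assumption}\label{step}
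$\sum_t\alpha(t)=\infty$ and $\sum_t\alpha(t)^2<\infty$.
\end{assumption}

\section{Main Result}
We first show that the mean of \eqref{est} is a $\delta$-subgradient of $\Phi$ on $\mathcal A$, and deduce convergence. We then prove the lower bound and evaluate both bounds for the Schatten norms.

\subsection{Properties of the Approximated Subgradient}
In this subsection $A\in\mathcal A$ is fixed and Assumption~\ref{ind} holds.

\begin{lemma}\label{size}
For each block $j$ and each $\Delta\in\mathbb S^{2d}$,
\[
\E\|\pi(\Sigma-S)\|\le40\lambda(j,r_j),\qquad \E\|\pi U_j\|\le26\mu,\qquad
\E\ip{\Xi_j}{\Delta}^2\le\frac{2d^2|\Delta|^2}{\mu^2\rho(r_j)^2}.
\]
\end{lemma}
\begin{proof}
If $r=d$, then $\Sigma=S=0$. If $r<d$, then $\tr\Sigma\le2\tau$ and $\|\Sigma\|_\op\le2\tau/r$, because the $r$ largest eigenvalues of $A_j$ were removed. Lemma~\ref{gauss}(a) gives $\E\|S\|_\op\le10\tau/r$. Since $S$ has rank at most $r$ and mean $\Sigma$,
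\[
\|\pi\Sigma\|\le\E\|\pi S\|\le10\tau\phi(r)/r=20\lambda(j,r).
\]
This proves the first bound, and also $w_j\E\|\pi(\Sigma-S)\|\le20\mu$.

Next, $\Gamma_0=(I-\Pi)\Gamma+\Pi\Gamma(I-\Pi)$. The image under $\pi$ of each summand has rank at most $r$, also when $r=d$. As $\E\|\Gamma\|_\op\le2\sqrt{2d}$, we get $a_j\E\|\pi\Gamma_0\|\le4\sqrt2\,\mu\le6\mu$. The second bound follows.

The two summands of $\Xi_j$ are independent and centred. Using $\|\Sigma^+\|_\op\le2d/\tau$,
\begin{align*}
\E\ip{\Xi_j}{\Delta}^2&=\frac{|\Delta-\Pi\Delta\Pi|^2}{a_j^2}+\frac{r}{2w_j^2}\big|(\Sigma^+)^{1/2}\Delta(\Sigma^+)^{1/2}\big|^2\\
&\le\frac{dr\,|\Delta-\Pi\Delta\Pi|^2+2d^2\,|\Pi\Delta\Pi|^2}{\mu^2\rho(r)^2}.
\end{align*}
The matrices $\Delta-\Pi\Delta\Pi$ and $\Pi\Delta\Pi$ are orthogonal, which gives the third bound.
\end{proof}

\begin{lemma}\label{subgrad}
Let $\delta=136\,\ell\Lambda$. For every $A'\in\mathcal A$,
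\[
\ip{\E\tilde g}{A'-A}\le\Phi(A')-\Phi(A)+\delta .
\]
Moreover, $\E|\tilde g|^2\le K:=C\ell d^5(\ell^2+V^2/\Lambda^2)$.
\end{lemma}
\begin{proof}
Put $g=\E[\Phi(A+U)\Xi]$. We first prove
\begin{equation}\label{clean}
\ip{g}{A'-A}\le\Phi(A')-\Phi(A)+132\,\ell\Lambda .
\end{equation}
This inequality is preserved under uniform limits of $F$. By mollification we may therefore assume that $F$ is smooth, convex and $2$-Lipschitz, with bounded Hessian. All derivatives of $\Phi$ below are evaluated at $A+U$. Let $y=\E\nabla\Phi$, and fix a block $j$.

The matrix $\Gamma_0$ is a standard Gaussian vector in the subspace $\{M:\Pi M\Pi=0\}$ of $\mathbb S^{2d}$. Integration by parts gives
\begin{equation}\label{gpart}
\E[\Phi(A+U)\Gamma_0]/a_j=y_j-\Pi y_j\Pi .
\end{equation}
Now regard $\varphi=\Phi(A+U)$ as a function of $\xi_1,\dots,\xi_r$ in the range of $\Pi$, where $\Sigma$ is invertible. Integrating by parts twice, as in Price's formula \cite{Price}, shows that the remaining part of $g_j$ is
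\[
M_j=-\frac1{2w_j}\sum_i\E\big[\varphi\,(\Sigma^+\xi_i\xi_i^\top\Sigma^+-\Sigma^+)\big]=-\frac1{2w_j}\sum_i\E\nabla^2_{\xi_i}\varphi .
\]
For $v$ in the range of $\Pi$ and $\Delta_i=v\xi_i^\top+\xi_iv^\top$, the chain rule gives
\[
v^\top(\nabla^2_{\xi_i}\varphi)v=-\frac{2w_j}{r}\,v^\top(\nabla_j\Phi)v+\frac{w_j^2}{r^2}\,\nabla_j^2\Phi[\Delta_i,\Delta_i].
\]
The last term is non-negative by convexity. Hence $M_j=\Pi y_j\Pi-N_j$ with $N_j=\Pi N_j\Pi\succeq0$. Together with \eqref{gpart}, this says
\[
g_j=y_j-N_j .
\]
We need to control $N_j$ only in the direction $\Sigma$. One more integration by parts yields
\[
\ip{M_j}{\Sigma}=-\frac1{2w_j}\sum_i\E\ip{\xi_i}{\nabla_{\xi_i}\varphi}=\E\ip{\nabla_j\Phi}{S}.
\]
By Lemma~\ref{size} and \eqref{rj}, it follows that
\[
\ip{N_j}{\Sigma}=\E\ip{\nabla_j\Phi}{\Sigma-S}\le2\,\E\|\pi(\Sigma-S)\|\le80\Lambda .
\]
Since $A'_j\succeq0$ and $\Pi A_j\Pi\preceq\Sigma$, we obtain
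\begin{equation}\label{sign}
-\ip{N_j}{A_j'-A_j}\le\ip{N_j}{\Pi A_j\Pi}\le80\Lambda .
\end{equation}
Convexity, Jensen's inequality and Lemma~\ref{size} also give
\[
\ip{y}{A'-A}\le\E\Phi(A'+U)-\E\Phi(A+U)\le\Phi(A')-\Phi(A)+52\,\ell\mu .
\]
Adding \eqref{sign} over $j\in J$ proves \eqref{clean}.

By \eqref{oracle} and $\E\Xi=0$, we have $\E\tilde g=g+\E[b(\pi A+\pi U)\Xi]$. Positive semidefiniteness implies $|A_j'-A_j|^2\le|A_j'|^2+|A_j|^2\le8\rho(j)^2$. By Lemma~\ref{size} and \eqref{rj}, the bias contributes at most
\[
B\sum_{j\in J}\E|\ip{\Xi_j}{A_j'-A_j}|\le\sum_{j\in J}\frac{4dB\rho(j)}{\mu\rho(r_j)}\le4\ell\Lambda .
\]
This proves the first assertion.

Finally, $\E|\tilde g|^2\le8\,\E[(\|\pi U\|^2+V^2)|\Xi|^2]$. Since $\dim\mathbb S^{2d}\le3d^2$ and $\rho(r_j)^2\ge1/d$, Lemma~\ref{size} gives $\E|\Xi|^2\le6\ell d^5/\mu^2$. The Cauchy--Schwarz inequality and Lemma~\ref{gauss}(b) give $\E[\|\pi U\|^2|\Xi|^2]\le C\ell^2\mu^2\,\E|\Xi|^2$, and the second assertion follows.
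\end{proof}

\subsection{Almost Sure Convergence and Finite Time Bound}
\begin{theorem}\label{upper}
Let $\Omega=\max_{A\in\mathcal A}\mathbb D_R(A,A(1))$. Under Assumption~\ref{ind},
\begin{equation}\label{finite}
\E f(z_t)-f^*\le136\,\ell\Lambda+\frac{\Omega+\frac K2\sum_{i\le t}\alpha(i)^2}{\sum_{i\le t}\alpha(i)} .
\end{equation}
If Assumption~\ref{step} also holds, then
\[
\limsup_{t\to\infty}f(z_t)-f^*\le136\,\ell\Lambda\qquad\text{a.s.}
\]
\end{theorem}
\begin{proof}
Given Lemma~\ref{subgrad}, we can argue as in \cite{PMK}. The optimality condition of \eqref{md} and strong convexity give
\[
\alpha(i)\ip{\tilde g(i)}{A(i)-A^*}\le\mathbb D_R(A^*,A(i))-\mathbb D_R(A^*,A(i+1))+\tfrac12\alpha(i)^2|\tilde g(i)|^2 .
\]
Let $\zeta(i)$ be $\tilde g(i)$ minus its conditional mean given the past. Since $f$ is $1$-Lipschitz and $F$ is convex, $f(z_t)$ is at most the $\alpha$-weighted average of the values $\Phi(A(i))$. Summing over $i$ and using Lemma~\ref{subgrad},
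\[
\big(f(z_t)-f^*-\delta\big)\sum_{i\le t}\alpha(i)\le\Omega+\frac12\sum_{i\le t}\alpha(i)^2|\tilde g(i)|^2+\sum_{i\le t}\alpha(i)\ip{\zeta(i)}{A^*-A(i)} .
\]
Taking expectations gives \eqref{finite}. Under Assumption~\ref{step}, the first sum on the right is increasing with bounded mean, and the second is a martingale bounded in $L^2$. Both converge almost surely. Dividing by $\sum_{i\le t}\alpha(i)\to\infty$ completes the proof.
\end{proof}

\begin{remark}\label{poly}
For $R(A)=|A|^2/2$ and $A(1)=0$ we have $\Omega\le4d$. With the constant step $\Lambda/K$, the expected error is at most $137\,\ell\Lambda$ after $\lceil8dK/\Lambda^2\rceil$ iterations. Since $\Lambda^2\ge dB$, this number is polynomial in $d$, $V$ and $1/B$.
\end{remark}

\subsection{Lower Bound for All Algorithms}
\begin{theorem}\label{lower}
Let $\mathbb X=\mathbb B$, $T\ge1$ and $L=\ln(54(T+1))$. Consider any randomized algorithm that makes at most $T$ calls, anywhere in $\R^{d\times d}$, and returns $z\in\mathbb B$. There are a convex $1$-Lipschitz function $f$ and a deterministic error $e=b$ with $|b|\le B$ such that
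\[
\E f(z)-f^*\ge\frac{\mathcal E}{3000\,\ell L^2}.
\]
\end{theorem}
As in \cite{SV,RL}, we hide a random direction $W$ so that the oracle can answer with a function independent of $W$. The construction in \cite{RL} hides a linear function. In our setting $\ip WX$ can be too easy to detect with calls of low rank, so we saturate the large eigenvalues of $X$. The proof needs two lemmas. The first shows that this saturation can be made convex.

\begin{lemma}\label{convex}
For $W,X\in\mathbb S^d$ with $\|W\|_\op\le1$, let $u(X)=X(I+X^2)^{-1}$, $H=X(I+X^2)^{-1/2}$ and
\[
\Psi_W(X)=2\tr\big((I+X^2)^{1/2}-I\big)-\ip{W}{u(X)} .
\]
Then $\Psi_W$ is convex on $\mathbb S^d$. Moreover, $\nabla\Psi_W(X)=-W+2H+Z$, where $\|Z\|_\op\le2$ and $|Z|\le2|HW|$.
\end{lemma}
\begin{proof}
Choose a basis in which $X=\mathrm{diag}(\tan\theta_a)$ with $|\theta_a|<\pi/2$, and put $c_a=\cos\theta_a$. Let $M=(I+\mathrm iX)^{-1}$. Then $u(X)=-\mathrm{Im}\,M$ and $|M_{aa}|=c_a$. The first two derivatives of $M$ in a direction $\Delta\in\mathbb S^d$ are $-\mathrm iM\Delta M$ and $-2M\Delta M\Delta M$. Hence the second derivative of $\ip W{u(X)}$ has absolute value at most
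\[
2\|M\Delta M\Delta M\|_1\le2\,|M\Delta M^{1/2}|\,|M^{1/2}\Delta M|=\sum_{a,b}c_ac_b(c_a+c_b)\Delta_{ab}^2 .
\]
The trace term of $\Psi_W$ has gradient $2H=2\,\mathrm{diag}(\sin\theta_a)$. By the divided difference formula for the derivative of a matrix function \cite{Bha}, its second derivative is $\sum_{a,b}k_{ab}\Delta_{ab}^2$, where
\begin{align*}
k_{ab}=2\,\frac{\sin\theta_a-\sin\theta_b}{\tan\theta_a-\tan\theta_b}
&=2c_ac_b\,\frac{\cos\frac{\theta_a+\theta_b}2}{\cos\frac{\theta_a-\theta_b}2}\\
&\ge2c_ac_b\cos\tfrac{\theta_a+\theta_b}2\cos\tfrac{\theta_a-\theta_b}2=c_ac_b(c_a+c_b).
\end{align*}
Equal angles are covered by continuity. This proves convexity.

The gradient of $\Psi_W$ is $2H-\mathrm{Re}(MWM)$, so
\[
Z=\mathrm{Re}(W-MWM)=\mathrm{Re}\big((I-M)W+MW(I-M)\big).
\]
The bounds on $Z$ follow from $\|M\|_\op\le1$ and $(I-M)^*(I-M)=H^2$.
\end{proof}

\begin{lemma}\label{random}
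For each $1\le j\le d$ there is a random $W\in\mathbb S^d$ of rank at most $2j$ with
\[
\|W\|_\op\le1,\qquad\|W\|\le\phi(j),\qquad\|W\|_*\le j/\phi(j),\qquad j/4\le|W|^2\le j,
\]
and with the following property. For every fixed $Y\in\mathbb S^d$, each of the inequalities
\begin{equation}\label{tails}
|\ip YW|\le5L\sqrt j\,|Y|/d,\qquad |YW|^2\le12Lj\,|Y|^2/d
\end{equation}
fails with probability at most $9e^{-L}$.
\end{lemma}
\begin{proof}
Let $G,G'$ be independent standard Gaussian $d\times j$ matrices, and let $P,Q$ be their polar factors, which have orthonormal columns. Put $W=(PQ^\top+QP^\top)/2$. The rank bound and the four upper bounds on norms follow from the triangle inequality and Lemma~\ref{norms}. Also $\E|W|^2=j/2+j/(2d)$, so $|W|^2\ge j/4$ with probability at least $1/3$. We will condition on this event. It therefore suffices to bound each unconditional failure probability by $2\sqrt2\,e^{-L}$.

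The factor $P$ is independent of $G^\top G$, and $\E(G^\top G)^{1/2}=\sigma I$ for some $\sigma>0$. Thus $\E[G\mid P]=\sigma P$. Since $\E\tr G^\top G=jd$ and $\E\tr(G^\top G)^2=jd(d+j+1)\le3jd^2$, H\"older's inequality gives $\sigma^2\ge d/3$.

For $Y\ne0$ let $\theta=(2j|Y|^2)^{-1/2}$. A direct Gaussian computation gives
\[
\E\exp\big(\pm\theta\ip Y{GG'^\top}\big)=\E\exp\big(\theta^2|YG|^2/2\big)=\prod_i\big(1-\theta^2s_i(Y)^2\big)^{-j/2}\le\sqrt2 .
\]
By the conditional Jensen inequality, both expectations remain at most $\sqrt2$ when $G,G'$ are replaced by $\sigma P,\sigma Q$. Now apply Markov's inequality, using $\ip YW=\ip Y{PQ^\top}$ and $|YW|\le\max\{|YP|,|YQ|\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
Put $\epsilon=\mathcal E/(10L^2)$ and $\beta=20\ell B/\epsilon$. We must force an expected error of $\epsilon/(300\ell)$.

Suppose first that $\beta>1/10$. Then $B>B_0:=\epsilon/(200\ell)$, and the answer $B_0|X_{11}|$ is valid for both functions $B_0|X_{11}\pm1|$. Each has minimum zero on $\mathbb B$, and their sum is at least $2B_0$. One of them therefore gives expected error at least $B_0$. From now on assume $\beta\le1/10$.

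\emph{Choice of parameters.} Let $j$ attain the maximum in \eqref{Lambda}, and take $W$ from Lemma~\ref{random}. Define
\[
m=\frac{j}{\epsilon\phi(j)},\qquad m_0=\min\Big\{m,\frac d{\phi(d)}\Big\},\qquad
\mathcal R=\Big\{r:\frac r{\phi(r)}\ge m\Big\}\cup\{d\},\qquad\bar\rho=\max_{r\in\mathcal R}\rho(r),
\]
and the positive real numbers
\[
\kappa=\frac{10m}{m_0}\ge10,\qquad k=\Big(\frac{5L\sqrt j}{d\kappa\beta}\Big)^2,\qquad\gamma=\frac{5L\sqrt{jk}}d=\kappa\beta k .
\]
For $r\in\mathcal R$ we have $\lambda(j,r)\le\epsilon<\Lambda$. Hence \eqref{Lambda} forces $dB\rho(j)\ge\Lambda^2\bar\rho$. Also $m_0\le\sqrt d\,\rho(d)\le\sqrt d\,\bar\rho$. Therefore
\begin{equation}\label{k}
\sqrt k=\frac{L\epsilon^2m_0}{40\,\ell dB\rho(j)}\le\frac{m_0}{4000L^3\bar\rho}\le\frac{\sqrt d}{4000L^3}.
\end{equation}
From $d^2B\ge\mathcal E$ we get $d^2\beta\ge200L^2$, and so
\begin{equation}\label{kg}
\kappa\gamma=\frac{25L^2j}{d^2\beta}\le\frac j8 .
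\end{equation}

\emph{An auxiliary norm.} On $\mathbb S^d$, let
\[
\mathcal Y=\{Y:\|Y\|_\op\le1,\ |Y|^2\le k\},\qquad
\nu(X)=\max_{Y\in\mathcal Y}\ip YX=\min_{X=X_1+X_2}\big(\|X_1\|_1+\sqrt k\,|X_2|\big).
\]
Let $Y\in\mathcal Y$. If $r\notin\mathcal R$, then $s_r(Y)r/\phi(r)\le r/\phi(r)\le m_0$. If $r\in\mathcal R$, then $s_r(Y)r/\phi(r)\le\sqrt k\,\rho(r)\le m_0$ by \eqref{k}. Thus \eqref{dyadic} gives
\begin{equation}\label{Y}
\|Y\|_*\le\ell m_0\qquad(Y\in\mathcal Y).
\end{equation}
Next, in the notation of Lemma~\ref{convex},
\begin{equation}\label{inner}
\nu(X)\le k\quad\Longrightarrow\quad|u(X)|^2\le|H|^2\le k\ \text{ and }\ \nabla\Psi_W(X)\in-W+4\mathcal Y .
\end{equation}
Indeed, $\ip HX\ge|H|^2$ and $\|H\|_\op\le1$. If $|H|^2>k$, then $\sqrt kH/|H|\in\mathcal Y$ would give $\nu(X)\ge\sqrt k\,|H|>k$. So $H\in\mathcal Y$, and then $Z\in2\mathcal Y$ by Lemma~\ref{convex}.

\emph{The hard functions.} Let
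\[
\mathcal G_W=\{X'\in\mathbb S^d:\ \nu(X')\le k,\ \ip{\nabla\Psi_W(X')}W\le-j/8\}.
\]
This set contains $0$, since $\nabla\Psi_W(0)=-W$. Define the convex function $h_W=\max\{h^{\rm in}_W,h^{\rm out}_W\}$ by
\begin{align*}
h_W^{\rm in}(X)&=\sup\{\Psi_W(X')+\ip{\nabla\Psi_W(X')}{X-X'}:\ X'\in\mathcal G_W\},\\
h_W^{\rm out}(X)&=\sup\{\kappa(\ip YX-k/2):\ Y\in\mathcal Y,\ \ip YW\le\gamma\}.
\end{align*}
By \eqref{Y} and \eqref{inner}, all slopes have dual norm at most $\max\{j/\phi(j)+4\ell m_0,\ \kappa\ell m_0\}\le10\ell m$. Thus $h_W$ is $10\ell m$-Lipschitz. Since $\Psi_W$ is convex and $\Psi_W(0)=0$,
\begin{equation}\label{tangent}
h_W^{\rm in}(X)\le\sup_{X'\in\mathcal G_W}\ip{\nabla\Psi_W(X')}X .
\end{equation}
At $X_W=2\kappa kW/j$, inequality \eqref{tangent} gives $h_W^{\rm in}\le-\kappa k/4$. By \eqref{kg}, we also have $h_W^{\rm out}(X_W)\le\kappa(2k\kappa\gamma/j-k/2)\le-\kappa k/4$. Hence
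\begin{equation}\label{depth}
h_W(X_W)\le-\kappa k/4 .
\end{equation}
To define the reference function, put $q(X)=\kappa(\nu(X)-k/2)$. Let $\bar h=\max\{\Psi_0,q\}$ where $\nu\le k$, and $\bar h=q$ elsewhere. Then $\bar h\ge0$, and $\bar h$ does not depend on $W$.

\emph{Claim.} For each fixed $X\in\mathbb S^d$, $|h_W(X)-\bar h(X)|\le\gamma$ with probability at least $1-27e^{-L}$.

We use at most three instances of \eqref{tails}. Apply the first inequality to a $Y\in\mathcal Y$ attaining $\nu(X)$. It gives $\ip YW\le\gamma$, so $h_W^{\rm out}(X)=q(X)$.

Suppose $\nu(X)\le k$. By \eqref{inner} and \eqref{k}, two further instances give
\[
|\ip W{u(X)}|\le\gamma,\qquad|HW|^2\le12Ljk/d\le j/1600 .
\]
As $W$ has rank at most $2j$, we have $\ip HW\le\sqrt{2j}\,|HW|$. Lemma~\ref{convex} now yields
\[
\ip{\nabla\Psi_W(X)}W\le-j/4+(2\sqrt2+2)\sqrt j\,|HW|\le-j/8 .
\]
So $X\in\mathcal G_W$, and convexity gives $h_W^{\rm in}(X)=\Psi_W(X)$. This is within $\gamma$ of $\Psi_0(X)$, as required.

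Suppose instead $\nu(X)>k$, and let $X=X_1+X_2$ attain the minimum defining $\nu(X)$. One further instance gives $|\ip W{X_2}|\le\kappa\beta\sqrt k\,|X_2|$. Also $|\ip W{X_1}|\le\|X_1\|_1$. Since $\kappa\ge10$ and $\beta\le1/10$, we get $|\ip WX|\le\kappa\nu(X)/10$. By \eqref{inner} and \eqref{tangent},
\[
h_W^{\rm in}(X)\le\kappa\nu(X)/10+4\nu(X)\le\kappa\nu(X)/2\le q(X).
\]
Thus $h_W(X)=\bar h(X)$, and the Claim is proved.

\emph{The oracle.} Let $\eta=2\kappa k\phi(j)/j$, so that $10\ell m\eta=20\ell\kappa k/\epsilon=\gamma/B$. On $\R^{d\times d}$ set
\[
f_W(X)=\frac{h_W\big(\eta(X+X^\top)/2\big)}{10\ell m\eta},
\]
and define $\bar f$ from $\bar h$ in the same way. Then $f_W$ is convex and $1$-Lipschitz. By \eqref{depth}, its value at $W/\phi(j)\in\mathbb B$ is at most $-\epsilon/(80\ell)$. Let the oracle return $\bar f(X)$ when $|f_W(X)-\bar f(X)|\le B$, and $f_W(X)$ otherwise. Its error is at most $B$ everywhere.

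Fix the random seed of the algorithm and run it on $\bar f$. Its calls and output form at most $T+1$ points that do not depend on $W$. By the Claim, with probability at least $1-27(T+1)e^{-L}=1/2$, we have $|f_W-\bar f|\le B$ at all of them. On this event the actual run is identical, and $f_W(z)\ge\bar f(z)-B\ge-B$. Since $B\le\epsilon/(200\ell)$, the error averaged over $W$ and the seed is at least
\[
\frac12\Big(\frac\epsilon{80\ell}-\frac\epsilon{200\ell}\Big)\ge\frac\epsilon{300\ell}.
\]
Some fixed $W$ attains at least this average.
\end{proof}

\subsection{The Optimal Neighbourhood}
\begin{corollary}[Every unitarily invariant norm]\label{minimax}
Let $\mathbb X=\mathbb B$ and $B\le1$. There is $T_0$, polynomial in $d$, $V$ and $1/B$, such that for all $T\ge T_0$ the minimax expected error with $T$ calls lies between
\[
\frac{c\,\mathcal E}{\log d\,\log^2(T+1)}\qquad\text{and}\qquad C\,\mathcal E\log d .
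\]
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{lower}. Returning $0$ gives error at most $1$, and Remark~\ref{poly} gives $137\,\ell\Lambda$.

For the term $d^2B$ we use \cite[Corollary 1]{BLNR}. It concerns a convex body in $\R^n$ lying between Euclidean balls whose radii have ratio $O(\sqrt n)$. If $\tilde f$ is uniformly within $\epsilon/n$ of a Lipschitz convex function on that body, then $n^{4.5}$ evaluations of $\tilde f$, up to logarithms, give expected error $O(\epsilon)$. For $\mathbb B$ the ratio is at most $d=\sqrt n$.

To remove the stochastic noise, we round each query to a $B$-net of $\mathbb B$ with at most $(3/B)^n$ points, as in \cite[Section 6]{BLNR}. At the first visit to a net point we store a median-of-means estimate from $CV^2B^{-2}n\log(3/B)$ calls. This is equivalent to drawing all estimates in advance. With probability at least $1-B$, they define a function within $3B$ of $f$ on all of $\mathbb B$. The expected error is therefore $O(nB)$.
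\end{proof}

\begin{corollary}[Schatten norms]\label{schatten}
For $2\le p\le\infty$, $\mathcal E=\min\{1,\sqrt{dB},d^2B\}$. For $1\le p\le2$, $\mathcal E$ is within a factor $2$ of
\[
\min\Big\{1,\ \ (dB)^{\frac{2p-2}{3p-2}},\ \ \big(d^{\frac12+\frac1p}B\big)^{1/2},\ \ d^2B\Big\}.
\]
\end{corollary}
\begin{proof}
For $p\ge2$, $\rho$ is non-decreasing, and Remark~\ref{range} gives $\Lambda=\sqrt{dB}$. Let $p\le2$. If $dB>1$, both expressions equal $1$, so assume $dB\le1$.

For $r<d$ and $x=r/j$, the two terms in \eqref{Lambda} are $x^{1/p-1}$ and $\sqrt{dB}\,x^{(2-p)/(4p)}$. The first is non-increasing and the second is non-decreasing. They agree at $x_0=(dB)^{-2p/(3p-2)}\ge1$, with common value $(dB)^{(2p-2)/(3p-2)}$. For $r=d$ the maximum is at most $(d^{1/2+1/p}B)^{1/2}$, with equality at $j=1$. Taking $j=1$ gives the lower bound. For the upper bound, take for each $j$ the better of $r=d$ and $r=\min\{d,\lceil jx_0\rceil\}$.
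\end{proof}

Solving for $B$ gives the threshold stated in the abstract. For $1<p<2$, the new term is the smallest in the range $d^{1/p-5/2}<B<1/d$. By Remark~\ref{range}, the Frobenius and nuclear norms are the two extreme cases.

We close by showing that the weakness of NGA is real: whatever $\mu$ is chosen, its mean can vanish at a poor point.

\begin{lemma}\label{nga}
Let $\mathbb X=\mathbb B$, let $\mu>0$ be arbitrary, and let $G$ be a standard Gaussian $d\times d$ matrix. There is an instance of (P) and \eqref{oracle} with
\[
\E\Big[\frac{\hat f(\mu G)-\hat f(0)}\mu\,G\Big]=0,\qquad f(0)-f^*\ge c\min\big\{1,\ (B\sqrt d\,\phi(d))^{1/2}\big\}.
\]
\end{lemma}
\begin{proof}
First take $a=\min\{1,B\,\E|G_{11}|/\mu\}$, $f(X)=-aX_{11}$ and $e(X)=a\mu\,\mathrm{sign}(X_{11})/\E|G_{11}|$. The mean vanishes and $f(0)-f^*=a$.

For a second instance, let $X'$ be $X$ with its first row and column set to zero. Lemma~\ref{norms} gives $\|G'\|\ge|G'|^2/\|G'\|_*\ge\phi(d)|G'|^2/(d\|G'\|_\op)$. Hence $\|G'\|\ge c_1\sqrt d\,\phi(d)$ with probability at least $3/4$, for an absolute $c_1\in(0,1)$. Put $a=\frac{c_1}4\min\{1,\mu\sqrt d\,\phi(d)\}$, and let $m$ be the median of $\mu\|G'\|+2a\mu G_{11}$. Since $\mathbb P(G_{11}\ge-1)>3/4$, we have $m\ge\mu(c_1\sqrt d\,\phi(d)-2a)\ge2a$. Take $e=0$ and
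\[
f(X)=\tfrac12\max\{\|X'\|+aX_{11}-m,\ -aX_{11}\}.
\]
At $X=\mu G$ each branch is active with probability $1/2$, and $f$ is even in $X'$. So the mean of the estimate, which is $\E\nabla f(\mu G)$, vanishes. Also $f(0)-f(e_1e_1^\top)=a/2$.

One of $B/\mu$ and $\mu\sqrt d\,\phi(d)$ is at least their geometric mean, so one of the two instances has the stated gap.
\end{proof}

\begin{remark}
Take the Schatten $3/2$-norm and $B=d^{-7/6}$. For every $\mu$, NGA can have mean zero at a point of constant error, and the annealing bound $d^2B$ is vacuous. In contrast, Theorem~\ref{upper} gives an almost sure limiting error of $O(d^{-1/15}\log d)$. By Theorem~\ref{lower}, no algorithm with polynomially many calls improves the exponent $1/15$.
\end{remark}

\section{Conclusion}
For every unitarily invariant norm, we determined the error that a biased oracle forces on algorithms with polynomially many calls, up to logarithmic factors. It depends on the norm only through its values on projections. For the Schatten norms with $1<p<2$, Gaussian smoothing falls short of this error over a polynomial range of biases, while mirror descent with Wishart perturbations attains it. The exact logarithmic factors, and the corresponding question for objectives with Lipschitz gradient, are not settled here.

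\end{document}
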